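# Side-constrained minimum sum-of-squares clustering below the Johnson–Lindenstrauss dimension: convex formulations and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Liberti and Manca approximate minimum sum-of-squares clustering by formulations in which every cluster has a center in $\mathbb R^d$ and every point pays a convex function of that center. We ask how small $d$ can be for error $\varepsilon$. Squared Euclidean costs require $d$ of order $\varepsilon^{-2}$ in the worst case. We construct convex costs that preserve the value of every $k$-partition within a factor $1\pm\varepsilon$, with $d=O(\varepsilon^{-4/3}\ln^7(k/\varepsilon))$. For data in the unit ball, additive error $\varepsilon$ per point, and costs with condition number at most $\varepsilon^{-2/3}$, we prove that the optimal exponent is exactly $4/3$. Arbitrary convex costs require $d=\Omega(\varepsilon^{-1}\ln(\varepsilon k))$ in the worst case when $k\ge2/\varepsilon$. Our costs depend on the data and may have exponentially long descriptions.

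**Keywords** MINLP, k-means, random projections, side constraints, lower bounds.

## 1 Introduction

Let $P$ be a collection of $n$ points of $\mathbb R^m$, with repetitions allowed. A *cluster* is a nonempty subcollection of $P$, and a *$k$-partition* divides $P$ into $k$ clusters. We consider the following problem.

> **Side-constrained Minimum Sum-of-Squares Clustering (MSSC).** Given $P$ and a family of admissible $k$-partitions, find an admissible $\mathcal C$ minimizing
> $$f(\mathcal C)=\sum_{C\in\mathcal C}f(C),\qquad f(C)=\sum_{p\in C}\|p-\mathsf{centroid}(C)\|^2.$$

Liberti and Manca [12] write the MSSC as a convex Mixed-Integer Nonlinear Program (MINLP), in which a point $p$ assigned to a center $y$ pays $\|p-y\|^2$. They approximate this cost in two ways: by changing the norm, and by applying a random projection (RP) to $O(\varepsilon^{-2}\ln n)$ dimensions. Both operations replace the cost by another convex function of $y$, and convexity is all that their reformulation needs.

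This suggests asking how far the dimension can be reduced if the convex functions are chosen freely. For squared Euclidean costs the factor $\varepsilon^{-2}$ is unavoidable, because the Johnson–Lindenstrauss Lemma (JLL) is optimal [10]. We prove the following.

- Every instance has polyhedral convex costs in dimension $O(\varepsilon^{-4/3}\ln^7(k/\varepsilon))$ that preserve all $k$-partition values within a factor $1\pm\varepsilon$ (Thm. 4.2).
- For data in the unit ball, additive error $\varepsilon$ per point, and condition number at most $\varepsilon^{-2/3}$, dimension $O(\varepsilon^{-4/3}\ln^{5/3}n)$ suffices (Thm. 3.3). Dimension $\Omega(\varepsilon^{-4/3})$ is necessary on an instance of size polynomial in $1/\varepsilon$ (Thm. 5.4).
- With no assumption beyond convexity, some instances require dimension $\Omega(\varepsilon^{-1}\ln(\varepsilon k))$ when $k\ge2/\varepsilon$ (Thm. 5.2).

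Since all partitions are preserved, any side constraints on the assignment can be adjoined. We do not treat constraints on the positions of the centers, and we make no claims about running time.

Sect. 2 gives the model and earlier work. Sect. 3 and Sect. 4 contain the constructions for additive and relative error. Sect. 5 proves the lower bounds.

## 2 Preliminary notions

Throughout, $0<\varepsilon\le1/100$ and $2\le k\le n$. The norm $\|\cdot\|$ is Euclidean, with unit ball $B_2$. Implied constants are universal.

### 2.1 Convex formulations

A *convex formulation of dimension $d$* consists of a nonempty compact convex set $K\subset\mathbb R^d$ and convex functions $\phi_p:\mathbb R^d\to\mathbb R$ for $p\in P$. Copies of a point share the same function. With $U\ge\max_p\max_K|\phi_p|$, it gives the following version of [12, Eq. (11)]:

$$\left.\begin{array}{rl}
\min & \sum_{i\le n}\sum_{j\le k}\chi_{ij}\\
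\forall i,j & \chi_{ij}\ge\phi_{p_i}(y_j)-U(1-x_{ij}),\quad \chi_{ij}\ge-Ux_{ij}\\
\forall i & \sum_jx_{ij}=1\\
\forall j & \sum_ix_{ij}\ge1,\quad y_j\in K\\
& x\in\{0,1\}^{nk}.
\end{array}\right\}$$

When $x$ encodes a partition $\mathcal C$, the optimal value is

$$F(\mathcal C)=\sum_{C\in\mathcal C}F(C),\qquad F(C)=\min_{y\in K}\sum_{p\in C}\phi_p(y).$$

The formulation has *relative error* $\varepsilon$ if $|F(\mathcal C)-f(\mathcal C)|\le\varepsilon f(\mathcal C)$ for every $k$-partition. For $P\subset B_2$, it has *additive error* $\varepsilon$ if $|F(C)-f(C)|\le\varepsilon|C|$ for every cluster.

It has *condition number at most $\kappa$* if, for some $\mu>0$ and all $p$, the function $\phi_p-\frac\mu2\|\cdot\|^2$ is convex and $\phi_p-\frac{\kappa\mu}2\|\cdot\|^2$ is concave. Each $\phi_p$ is then differentiable and satisfies the standard inequalities

$$\phi_p(y')-\phi_p(y)-\langle\nabla\phi_p(y),y'-y\rangle\ge\max\Big\{\frac\mu2\|y'-y\|^2,\ \frac{\|\nabla\phi_p(y')-\nabla\phi_p(y)\|^2}{2\kappa\mu}\Big\}.\tag{1}$$

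### 2.2 Dimension reduction for the MSSC

Call a formulation *Euclidean* if $\phi_p(y)=\|T(p)-y\|^2$ for some map $T$, and $K\supseteq T(P)$. Its condition number is 1. Makarychev, Makarychev and Razenshteyn [13] proved that an RP gives relative error $\varepsilon$ with $d=O(\varepsilon^{-2}\ln(k/\varepsilon))$. For small $k$, singular vectors give $d=O(k/\varepsilon)$ after a constant is added to the objective [4].

When $n=k+1$, a Euclidean formulation with relative error $\varepsilon$ preserves all squared distances within $1\pm\varepsilon$. Taking $k=\lceil\varepsilon^{-3}\rceil$, the theorem of Larsen and Nelson [10] forces $d=\Omega(\varepsilon^{-2}\ln(1/\varepsilon))$ on some instances, even for nonlinear, data-dependent $T$. On the same instances Thm. 4.2 gives $O(\varepsilon^{-4/3}\ln^7(1/\varepsilon))$. Alon's bound for the simplex [1] similarly forces $d=\Omega(\varepsilon^{-2})$ for Euclidean formulations with additive error.

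Gravin and Jia [7] compare $\ell_1$ and $\ell_2$ clustering after a random rotation, up to constant factors. The closest notion to ours is the convex calibration dimension of learning theory [16, 15]. It asks for a low-dimensional convex loss that recovers optimal decisions, whereas we approximate optimal values.

### 2.3 Tools

Write $\mathsf w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. As in [12], we use the *additive JLL* [17, Prop. 9.3.2]: for every bounded $S\subset\mathbb R^m$ and every $d$, some $d\times m$ matrix $T$ satisfies

$$\forall x,x'\in S\qquad\big|\|Tx-Tx'\|-\|x-x'\|\big|=O(\mathsf w(S)/\sqrt d).$$

We also use a form of *duality*. Suppose that $\nu$ is a seminorm and $|\langle a,x\rangle|\le\alpha\|Tx\|+\nu(x)$ for all $x$. Then some $v$ with $\|v\|\le\alpha$ satisfies $|\langle a,x\rangle-\langle v,Tx\rangle|\le\nu(x)$ for all $x$. This holds because support functions add under Minkowski sums.

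## 3 A smooth formulation with additive error

We split a center into two parts. The first is a nonlinear function of the center, whose local variations can be read linearly from an RP. The second is short, so it can be stored with lower relative accuracy.

Let $A=-A\subset B_2$ be a finite spanning set, whose elements we call *atoms*. Put $B=\mathrm{conv}A$ and $\ell=\ln(2|A|)\ge1$. Let $\|\cdot\|_B$ be the norm with unit ball $B$, and let $\|e\|_A=\max_{a\in A}\langle a,e\rangle$ be its dual.

### 3.1 Splitting the center

Fix $\tau>0$. For $\theta\in\mathbb R^m$, let $\pi^\theta$ be the distribution on $A$ proportional to $e^{\langle a,\theta\rangle}$. The map $\theta\mapsto\sum_a\pi^\theta_aa+\tau\theta$ is the gradient of a strongly convex function, hence a bijection. Every $x$ therefore has a unique representation

$$x=u(x)+r(x),\qquad u(x)=\sum_a\pi_a^\theta a,\quad r(x)=\tau\theta.$$

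This is Moreau's decomposition for an entropy penalty. By symmetry, $u(0)=r(0)=0$.

**Lemma 3.1** *Let $x,b\in\mathbb R^m$ and $h=\|x-b\|$.*

*(a) The maps $u,r$ are 1-Lipschitz, and $\|u(x)-u(b)\|_B\le h/\sqrt\tau$.*

*(b) If $b\in B$, then $\|r(b)\|^2\le\tau\ell$.*

*(c) There is a matrix $0\preceq J_b\prec I$, depending only on $b$ and with trace at most $1/\tau$, such that*
$$u(x)-u(b)=J_b(x-b)+(I-J_b)e,\qquad\|e\|_B\le h^2/(2\tau).$$

*Proof* Let $\theta,\pi$ correspond to $b$, and $\theta',\pi'$ to $x$. Put $\Delta u=u(x)-u(b)$ and $\Delta\theta=\theta'-\theta$, so that $x-b=\Delta u+\tau\Delta\theta$. The relative entropies satisfy

$$0\le\mathsf{KL}(\pi\|\pi')+\mathsf{KL}(\pi'\|\pi)=\langle\Delta u,\Delta\theta\rangle\le h^2/(4\tau).$$

The left inequality gives the Lipschitz bounds. The right one and Pinsker's inequality give $\|\Delta u\|_B\le\|\pi'-\pi\|_1\le h/\sqrt\tau$. This proves (a).

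The entropy of $\pi$ is at most $\ell$. For $b\in B$ we thus have
$$\langle\theta,b\rangle\le\ln\sum_ae^{\langle a,\theta\rangle}\le\langle\theta,u(b)\rangle+\ell.$$
Hence $\tau\|\theta\|^2\le\ell$, which is (b).

For (c), let $\Sigma$ be the covariance of $\pi$, and set

$$e=\sum_a\big(\pi'_a-\pi_a-\pi_a\ln(\pi'_a/\pi_a)\big)(a-u(b))=\Delta u-\Sigma\Delta\theta.$$

The coefficients are nonnegative and sum to $\mathsf{KL}(\pi\|\pi')$. So $\|e\|_B\le h^2/(2\tau)$. Since $x-b=(\Sigma+\tau I)\Delta\theta+e$, the identity holds with $J_b=\Sigma(\Sigma+\tau I)^{-1}$. The trace bound follows from $\mathrm{tr}\,\Sigma\le1$. □

### 3.2 Projecting the two parts

For an accuracy $0<\eta<1$, choose

$$\tau=\eta^{2/3}\ell^{-1/3},\qquad\gamma=\tau/1000.$$

Then $\gamma\sqrt{\tau\ell}=\eta/1000$ and $\gamma\le\sqrt\eta/1000$.

**Proposition 3.2** *There is a matrix $T$ with $d_0=O(\eta^{-4/3}\ell^{5/3})$ rows and the following properties.*

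*(i) $\big|\|Tx\|-\|x\|\big|\le\gamma\|x\|_B$ for all $x$, and the map $Tu$ is 2-Lipschitz.*

*(ii) For every $v\in\mathbb R^m$ there is $\zeta(v)\in\mathbb R^{d_0}$ with $\|v-T^\top\zeta(v)\|_A\le\gamma\|v\|$.*

*(iii) For all $b\in B$ and $a\in B_2$ there is $\xi$ with $\|\xi\|\le2$ such that*
$$\forall x\qquad\big|\langle a,u(x)-u(b)\rangle-\langle\xi,Tu(x)-Tu(b)\rangle\big|\le\frac{\|x-b\|^2+\eta}{100}.\tag{2}$$
*If $a\in B$, Eq. (2) also holds for some $\xi$ with $\|\xi-Ta\|\le6\gamma/\sqrt\eta$.*

Parts (i) and (ii) rest on familiar arguments for widths and terminal embeddings [6, 14]. The new ingredient is (iii).

*Proof* By Maurey's sampling argument, the averages of $\lceil1/\eta\rceil$ atoms form a $\sqrt\eta$-net $\mathcal N$ of $B$, with $\ln|\mathcal N|\le2\ell/\eta$. For $b\in\mathcal N$ define the symmetric convex bodies

$$W_b=(I-J_b)B+\tau\eta^{-1/2}J_bB_2,\qquad S_b=W_b\cap\sqrt\eta B_2.$$

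Let $\Pi$ project onto the eigenvectors of $J_b$ with eigenvalue above $\eta/\tau$. Then $\mathrm{rank}\,\Pi\le1/\eta$ and $\|(I-\Pi)J_b\|_F^2\le\eta/\tau^2$. Therefore

$$\mathsf w(S_b)\le\mathsf w(\sqrt\eta\,\Pi B_2)+\mathsf w((I-\Pi)W_b)\le1+\sqrt{2\ell}+1.$$

The support function of $S_b$ is $\sqrt\eta$-Lipschitz. By Gaussian concentration, taking the union over $b$ adds at most $\sqrt{2\eta\ln|\mathcal N|}\le2\sqrt\ell$ to this bound. Hence $S=B\cup\bigcup_bS_b$ has width $O(\sqrt\ell)$.

The additive JLL gives a matrix $T$ with $O(\ell/\gamma^2)$ rows that preserves distances in $S$ within $\gamma$. Part (i) follows by homogeneity and Lemma 3.1(a). Part (ii) follows by duality from $|\langle v,x\rangle|\le\|v\|(\|Tx\|+\gamma\|x\|_B)$.

By polarization, $T$ preserves inner products in $S$ within $3\gamma$. If $x\in W_b\setminus S_b$, then $\sqrt\eta\,x/\|x\|\in S_b$, and in particular $\|x\|\le2\|Tx\|$. Treating $S_b$ and $W_b\setminus S_b$ separately, and using homogeneity, we get for all $x$

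$$\|x\|\le2\|Tx\|+\gamma\|x\|_{W_b},$$
$$\forall a\in B\qquad|\langle a,x\rangle-\langle Ta,Tx\rangle|\le6\gamma\eta^{-1/2}\|Tx\|+3\gamma\|x\|_{W_b}.$$

In each case of (iii), duality now gives a vector $\xi$ of the stated kind with $|\langle a,x\rangle-\langle\xi,Tx\rangle|\le3\gamma\|x\|_{W_b}$. By Lemma 3.1(c), with $h=\|x-b\|$,

$$\|u(x)-u(b)\|_{W_b}\le\max\Big\{\frac{h^2}{2\tau},\frac{h\sqrt\eta}{\tau}\Big\}\le\frac{h^2+\eta}{2\tau}.$$

So for $b\in\mathcal N$ the left side of Eq. (2) is at most $0.0015(h^2+\eta)$. For general $b\in B$, apply this bound at a nearest net point, to both $x$ and $b$. The total is at most $0.0015(2h^2+5\eta)$. □

### 3.3 Approximation guarantee

**Theorem 3.3** *Every $P\subset B_2$ has a convex formulation with additive error $\varepsilon$, condition number at most $\varepsilon^{-2/3}$, and dimension $O(\varepsilon^{-4/3}\ln^{5/3}n)$.*

*Proof* Work in the span of $P$, and apply Prop. 3.2 with $A=P\cup-P$ and $\eta=\varepsilon$. Let $\Gamma\subset B$ be the finite set of centroids of clusters. Define

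$$z(c)=(Tu(c),Tc),\qquad\psi_p(c)=2\langle Tp,Tu(c)\rangle-2\langle p,u(c)\rangle.$$

For $b,c\in\Gamma$ write $\Delta=\|z(c)-z(b)\|$. Part (i) gives $\|c-b\|^2\le2\Delta^2+\varepsilon$ and $\Delta^2\le6\|c-b\|^2+\varepsilon$. Put $\beta=1/25$. The second form of (iii) gives vectors $v_{pb}=(2(Tp-\xi),0)$, of norm at most $0.012\,\varepsilon^{1/6}$, with

$$|\psi_p(c)-\psi_p(b)-\langle v_{pb},z(c)-z(b)\rangle|\le\beta(\Delta^2+\varepsilon).\tag{3}$$

We regularize in the manner of Lasry and Lions [11]. Let $\omega=\beta\varepsilon^{-2/3}/2\ge4\beta$, and

$$H_p(z)=\max_{b\in\Gamma}\big\{\psi_p(b)+\langle v_{pb},z-z(b)\rangle-\beta\|z-z(b)\|^2\big\},$$
$$G_p(z)=3\beta\|z\|^2+\inf_{z'}\big\{H_p(z')+\omega\|z-z'\|^2\big\}.$$

The function $H_p+\beta\|\cdot\|^2$ is convex, and the quadratic form $2\beta\|z\|^2-\beta\|z'\|^2+\omega\|z-z'\|^2$ is nonnegative. Thus $G_p-\beta\|\cdot\|^2$ is a partial infimum of a jointly convex function, and is convex. Also, $G_p-(\omega+3\beta)\|\cdot\|^2$ is an infimum of affine functions, and is concave. Note that $(\omega+3\beta)/\beta\le\varepsilon^{-2/3}$.

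Taking $z'=z$ and using Eq. (3) gives $G_p(z(c))\le3\beta\|z(c)\|^2+\psi_p(c)+\beta\varepsilon$.

For a lower bound, keep one term of $H_p$, use $\|z'-z(b)\|^2\le2\|z-z(b)\|^2+2\|z-z'\|^2$, and minimize over $z'$. Since $\|v_{pb}\|^2/(2\omega)\le\beta\varepsilon$, we obtain

$$G_p(z)\ge\psi_p(b)+\langle v_{pb},z-z(b)\rangle+3\beta\big(\|z\|^2-\|z-z(b)\|^2\big)-\beta\varepsilon.$$

The right side is affine in $z$. By Eq. (3), its value at $z(c)$ is at least $3\beta\|z(c)\|^2+\psi_p(c)-\|c-b\|^2-6\beta\varepsilon$.

Writing $z=(z_1,z_2)$, now set

$$\phi_p(z,\zeta,t)=\|p\|^2-2\langle Tp,z_1+\zeta\rangle+t+G_p(z),$$
$$y(c)=\big(z(c),\ \zeta(r(c)),\ \|c\|^2-3\beta\|z(c)\|^2\big),\qquad K=\mathrm{conv}\,y(\Gamma).$$

By (ii) and Lemma 3.1(b), $2|\langle p,r(c)\rangle-\langle Tp,\zeta(r(c))\rangle|\le\beta\varepsilon$. Hence $\phi_p(y(c))\le\|p-c\|^2+2\beta\varepsilon$, which gives $F(C)\le f(C)+2\beta\varepsilon|C|$.

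Moreover, for each $b\in\Gamma$, the function $\phi_p$ has an affine minorant whose value at every $y(c)$ is at least $\|p-c\|^2-\|c-b\|^2-7\beta\varepsilon$. Take $b=\mathsf{centroid}(C)$ and sum these minorants over $p\in C$. The sum is at least $f(C)-7\beta\varepsilon|C|$ on $y(\Gamma)$, and therefore on $K$. So the additive error is below $\varepsilon/2$.

Finally, rescale the coordinates $(\zeta,t)$, in which $\phi_p$ is affine, so that $\beta\|(\zeta,t)\|^2\le\varepsilon/2$ on $K$. Adding this quadratic to every $\phi_p$ gives the stated condition number. The dimension is $3d_0+1$. □

## 4 A formulation with relative error

We now handle all distance scales at once, and remove the dependence on $n$. It suffices to obtain relative error $O(\varepsilon)$. By [13] we may therefore assume $m=O(\varepsilon^{-2}\ln(k/\varepsilon))$.

### 4.1 Choosing the atoms

As in [4], we compare with an unconstrained optimum. Let $Q$ be an optimal set of at most $k$ centers. Write $p=q_p+s_p$, where $q_p\in Q$ is nearest to $p$. Then $f^*=\sum_p\|s_p\|^2\le f(\mathcal C)$ for every $k$-partition.

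For a cluster $C$ with centroid $b$, define

$$g(C)=\sum_{p\in C}\big(\|s_p\|^2+\|q_p-b\|^2\big)+f^*/k,\qquad\sigma_C^2=g(C)/|C|.$$

Since $\|q_p-b\|^2\le2\|s_p\|^2+2\|p-b\|^2$, every $k$-partition satisfies

$$\sum_{C\in\mathcal C}g(C)\le6f(\mathcal C).\tag{4}$$

If $f^*>0$, give mass $\|s_p\|^2/(2f^*)$ to each of the vectors $\pm s_p/\|s_p\|$. By the net theorem of Haussler and Welzl [8], some set of $(km)^{O(1)}$ unit vectors meets every open half-space of mass greater than $1/(2km)$. Let $A$ consist of these vectors, the coordinate vectors, the normalized differences of points of $Q$, and all their negatives. Then $\ell=O(\ln(k/\varepsilon))$.

Suppose $\|e\|_A\le1$. Then $\|e\|^2\le m$, and the half-space $\{a:\langle a,e\rangle>1\}$ contains no atom. So the points with $|\langle s_p,e\rangle|>\|s_p\|$ contribute at most $f^*/(km)$ to $f^*$. It follows that, for all $e$ and $C$,

$$\sum_{p\in C}\langle s_p,e\rangle^2\le g(C)\|e\|_A^2.\tag{5}$$

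### 4.2 Treating all scales

A 1-Lipschitz map from at most $k$ points of a metric space into a Banach space has an $O(\ln k)$-Lipschitz extension to the whole space [9]. Apply this to the identity on $Q$. We obtain a map $o:\mathbb R^m\to\mathbb R^m$ that fixes $Q$ and satisfies

$$\|o(c)-o(c')\|_B\le\Lambda\|c-c'\|,\qquad1\le\Lambda=O(\ln k).$$

Put $x(c)=c-o(c)$. Given a cluster $C$ with centroid $b$, choose $q\in Q$ with $\|q-b\|\le\sigma_C$. Then $x(b)$ is the sum of the average of $q_p-q$ over $C$, the average of $s_p$ over $C$, and $q-o(b)$. Their $B$-norms are at most $2\sigma_C$, $\sigma_C$ (by Eq. (5)) and $\Lambda\sigma_C$. Hence

$$\|x(b)\|_B\le4\Lambda\sigma_C.\tag{6}$$

Apply Prop. 3.2 with an accuracy $\eta$ fixed below. Let $L=\lceil\log_2(1/\eta)\rceil$ and $u_D(x)=Du(x/D)$. As in Assouad's embedding [3], widely separated scales share coordinates.

For each residue $l$ modulo $L$, set $u^l(c)=u_{2^j}(x(c))$, where $j\equiv l$ is determined by $2^{j-L}<\|x(c)\|\le2^j$. If $x(c)=0$, set $u^l(c)=0$. Define

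$$r^l(c)=x(c)-u^l(c),\qquad e^l(c)=r^l(c)-T^\top\zeta(r^l(c)),$$
$$Y(c)=\Big(To(c),\ \big(Tu^l(c),\zeta(r^l(c))\big)_l\Big)\in\mathbb R^{(2L+1)d_0}.$$

**Lemma 4.1** *Let $b\in\mathbb R^m$, $D=2^j\ge2\|x(b)\|_B$ and $l\equiv j$. For every unit vector $a$ there is an affine function $\lambda$ such that, for all $c$ and $h=\|c-b\|$,*

$$\|e^l(c)\|_A\le\eta D+\Lambda\sqrt\eta\,h,$$
$$|\langle a,c-b-e^l(c)\rangle-\lambda(Y(c))|\le200(\Lambda^2h^2/D+\eta D).$$

*Proof* Write $x=x(c)$ and $h'=\|x-x(b)\|\le2\Lambda h$. At least one of three cases occurs:

1. $u^l(c)=u_D(x)$;
2. $\|x\|\le\eta D$;
3. $\|x\|>D$, in which case $\|x\|\le2h'$ and $\|x\|\le4h'^2/D$.

By Lemma 3.1, $\|r^l(c)\|\le D\sqrt{\tau\ell}+h'$ in case 1, and $\|r^l(c)\|\le\|x\|$ always. Prop. 3.2(ii) now gives the first inequality.

For the second, use $c-e^l(c)=T^\top\zeta(r^l(c))+o(c)+u^l(c)$. The first term is linear in $Y(c)$. For the next one, (ii) gives

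$$|\langle a,o(c)-o(b)\rangle-\langle\zeta(a),To(c)-To(b)\rangle|\le\gamma\Lambda h\le\Lambda^2h^2/D+\eta D.$$

For the last term, apply (iii) at $x(b)/D\in B$. It gives $\xi$ with $\|\xi\|\le2$ such that $\langle a,u_D(x)\rangle-\langle\xi,Tu_D(x)\rangle$ is within $h'^2/D+\eta D$ of a constant. At every scale, this expression has absolute value at most $5\|x\|$. Replacing $u_D(x)$ by $u^l(c)$ thus changes it by at most $10\|x\|\le10\eta D+40h'^2/D$ in cases 2 and 3. Adding the errors proves the claim. □

### 4.3 Approximation guarantee

**Theorem 4.2** *For every $P$ and $k$ there is a convex formulation with relative error $\varepsilon$ and dimension $O(\varepsilon^{-4/3}\ln^7(k/\varepsilon))$. The set $K$ is a box, and each $\phi_p$ is a maximum of finitely many affine functions.*

*Proof* Let $t_p(c)=\max_l|\langle s_p,e^l(c)\rangle|/\|e^l(c)\|_A$, with $0/0=0$. By Eq. (5), for all $C$ and $c$,

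$$\sum_{p\in C}t_p(c)^2\le Lg(C).\tag{7}$$

Fix a cluster $C$ with centroid $b$, and write $h=\|c-b\|$. For $p\in C$ let $R_p=\|s_p\|+\|q_p-b\|+\sigma_C$. Then $\sum_{p\in C}R_p^2\le6g(C)$.

For distinct points $p,p'\in C$, put $R=R_p+R_{p'}\ge\|p-p'\|$. Choose a power of two $D$ in $[1600\Lambda^2R,\,3200\Lambda^2R)$. By Eq. (6), Lemma 4.1 applies in the direction of $p-p'$. Since $\|q_p-q_{p'}\|_B\le R$, we also have

$$|\langle p-p',e^l(c)\rangle|\le\bar R\,\|e^l(c)\|_A,\qquad\bar R=R+t_p(c)+t_{p'}(c).$$

Each of the two bounds of the lemma therefore contributes at most $h^2/8+O(\Lambda^2\eta\bar R^2)$. We obtain an affine function $\lambda_{pp'}$ with

$$\forall c\qquad|\langle p-p',c-b\rangle-\lambda_{pp'}(Y(c))|\le h^2/4+O(\Lambda^2\eta\bar R^2).$$

Choose these functions so that $\lambda_{p'p}=-\lambda_{pp'}$, and set $\lambda_{pp}=0$. Let $\lambda_p$ be the average of $\lambda_{pp'}$ over $p'\in C$. Then $\sum_{p\in C}\lambda_p=0$. Averaging the last display, and using Eq. (7) and $\sigma_C\le R_p$, gives

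$$|\langle p-b,c-b\rangle-\lambda_p(Y(c))|\le h^2/4+\vartheta\big(t_p(c)^2+LR_p^2\big),$$

where $\vartheta=O(\Lambda^2\eta)$ does not depend on $C$.

The affine functions $\alpha_{pC}=\|p-b\|^2-2\lambda_p-2\vartheta LR_p^2$ thus satisfy

$$\forall c\quad\alpha_{pC}(Y(c))\le\|p-c\|^2+2\vartheta t_p(c)^2,\qquad\forall y\quad\sum_{p\in C}\alpha_{pC}(y)\ge f(C)-12\vartheta Lg(C).$$

Define $\phi_p=\max_C\alpha_{pC}$, over all clusters containing a copy of $p$. Let $K$ be a box containing $Y(b)$ for every centroid $b$.

The second inequality bounds $F(C)$ from below. The first holds for every affine piece of $\phi_p$. Evaluating it at the centroid of $C$ and using Eq. (7) bounds $F(C)$ from above. Together they give $|F(C)-f(C)|\le12\vartheta Lg(C)$.

By Eq. (4), the relative error is $O(\Lambda^2\eta L)$. Take $\eta=\varepsilon/\ln^3(k/\varepsilon)$. The error is then $O(\varepsilon)$, and $(2L+1)d_0=O(\varepsilon^{-4/3}\ln^7(k/\varepsilon))$. □

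## 5 Lower bounds

Let $P_0$ be a set of $k-1$ unit vectors, and let $M=\lceil(k-1)/\varepsilon\rceil$. Our instances consist of $M+1$ copies of each point of $P_0$, so $n=O(k^2/\varepsilon)$. Call a formulation *accurate* if it has additive error $\varepsilon$ or relative error $\varepsilon$.

### 5.1 Consequences of accuracy

For a probability vector $w$ on $P_0$, let $V(w)=\min_c\sum_pw_p\|p-c\|^2\le1$.

**Lemma 5.1** *After adding constants to the functions of an accurate formulation, the following hold.*

*(a) $\sum_pw_p\phi_p(y)\ge V(w)-2\varepsilon$ for all $w$ and $y\in K$.*

*(b) For every $c$ there is $y(c)\in K$ with $\phi_p(y(c))\le\|p-c\|^2+6\varepsilon$ for all $p$.*

*Proof* Let $G(w)=\min_K\sum_pw_p\phi_p$, which is concave in $w$. We first show that $|G(w)-V(w)|\le\varepsilon$ whenever $Mw$ is integral. For additive error this is immediate.

For relative error, complete any cluster $C$ of size at most $M$ to a $k$-partition by grouping the remaining copies of each point. This partition has cost $f(C)$. Taking $|C|=1$ shows that $\sum_{p\in P_0}\min_K\phi_p=0$. We can therefore normalize each minimum to zero without changing any partition value. The completed partition then has value $F(C)$, as required.

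For (a), let $\hat w$ be the empirical distribution of $M$ samples from $w$. Then
$$G(w)\ge\mathbb EG(\hat w)\ge(1-1/M)V(w)-\varepsilon\ge V(w)-2\varepsilon.$$

For (b), round $(1-\varepsilon)w$ up to multiples of $1/M$ and add any missing mass. This gives a probability vector $\hat w=(1-\varepsilon)w+\varepsilon w'$ with $M\hat w$ integral. We have $V(\hat w)\le(1-\varepsilon)V(w)+4\varepsilon$ and $G(w')\ge-2\varepsilon$. Concavity yields $G(w)\le V(w)+6\varepsilon$.

Thus $\min_{y\in K}\sum_pw_p(\phi_p(y)-\|p-c\|^2)\le6\varepsilon$ for every $w$. The minimax theorem gives (b). □

### 5.2 Arbitrary convex costs

The next proof uses disjoint homothets, in the manner of Danzer and Grünbaum [5].

**Theorem 5.2** *Let $k\ge2/\varepsilon$ and $P_0=\{\mathbf e_1,\dots,\mathbf e_{k-1}\}$. Every accurate convex formulation has dimension $\Omega(\varepsilon^{-1}\ln(\varepsilon k))$.*

*Proof* Let $N=k-1$ and $s=\lfloor1/(100\varepsilon)\rfloor$. A random $s$-subset of $P_0$ meets a fixed one in more than $s/2$ points with probability at most $(4s/N)^{s/2}$. So there is a family of at least $(N/(4s))^{s/2}$ such subsets, with pairwise intersections of size at most $s/2$.

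For $S$ in this family let $y_S=y(\mathsf{centroid}(S))$, and let $K'$ be the convex hull of these points. On $K'$, every $\phi_p$ is at most $1+1/s+6\varepsilon$. For $p\in S$ we have $\phi_p(y_S)\le1-1/s+6\varepsilon$. Hence, on $K_S=\frac78y_S+\frac18K'\subseteq K'$,

$$\forall p\in S\qquad\phi_p\le1-\frac3{4s}+6\varepsilon.$$

The uniform distribution on $S\cup S'$ has $V\ge1-2/(3s)$ when $S\ne S'$. If $K_S$ met $K_{S'}$, Lemma 5.1(a) would give $1/(12s)\le8\varepsilon$, which is false.

The sets $K_S$ are therefore disjoint. Comparing volumes in the affine hull of $K'$ gives $8^d\ge(N/(4s))^{s/2}$. □

### 5.3 Smooth costs

We need a sign matrix far from all matrices of low rank. Its existence follows from the counting argument of Alon, Frankl and Rödl [2].

**Lemma 5.3** *There is $\rho>0$ such that, for all large $N$, some $H\in\{\pm1\}^{N\times N}$ has mean absolute entrywise distance at least $1/4$ from every matrix of rank at most $\rho N$.*

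*Proof* Let $r=\lfloor\rho N\rfloor$. Matrices of rank at most $r$ are parametrized by $N^2$ quadratics in $2Nr$ variables. By Warren's theorem [18], they have at most $(4eN/r)^{2Nr}$ sign patterns without zeros. For small $\rho$ this is less than $e^{N^2/8}$.

A random $H$ differs from a given pattern in fewer than $N^2/4$ places with probability at most $e^{-N^2/8}$. A union bound proves the claim for matrices without zero entries, and continuity gives the rest. □

**Theorem 5.4** *For all sufficiently small $\varepsilon$ and all $k\ge\varepsilon^{-4/3}$, there is an instance of $O(k^2/\varepsilon)$ unit vectors on which every accurate formulation with condition number at most $\kappa=\varepsilon^{-2/3}$ has dimension $\Omega(\varepsilon^{-4/3})$.*

*Proof* Let $\alpha>0$ be a small constant, and take $\varepsilon$ small in terms of $\alpha$. Set

$$N=\lfloor\alpha^2\varepsilon^{-4/3}\rfloor,\qquad s=\lceil\alpha^{-1}\varepsilon^{-2/3}\rceil,\qquad q=\lceil\varepsilon s^2\rceil\le s/2.$$

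Let $p_1,\dots,p_N$ be the rows of $H/\sqrt N$, with $H$ from Lemma 5.3. Let $P_0\subset\mathbb R^N$ contain all $\pm p_i$ and all $\mathbf e_j$, padded with other unit vectors to size $k-1$. Write $\phi_i=\phi_{p_i}$. We shall extract a low-rank approximation of $H$ from the formulation.

*Step 1: a random center.* Take independent uniform indices $J_1,\dots,J_s\in\{1,\dots,N\}$, and define

$$c=\frac1{2s}\sum_{t\le s}\mathbf e_{J_t},\qquad c_t=\mathbb E[c\mid J_1,\dots,J_t],\qquad Y_t=\mathbb E[y(c)\mid J_1,\dots,J_t]\in K.$$

Both $c_t$ and $Y_t$ are symmetric functions of $J_1,\dots,J_t$. Put $\delta_t=6\varepsilon+(s-t)/(4s^2)$. Lemma 5.1(b) and Jensen's inequality give $\phi_p(Y_t)\le\|p-c_t\|^2+\delta_t$ for every $p$.

The coordinates of $c_t$ are nonnegative and sum to $1/2$. Use them as weights on the $\mathbf e_j$, and put weight $1/4$ on each of $\pm p_i$. This distribution has mean $c_t$. By Lemma 5.1(a), the error $E_{it}=\phi_i(Y_t)-\|p_i-c_t\|^2$ satisfies $\frac14E_{it}+\frac34\delta_t\ge-2\varepsilon$. Consequently

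$$|E_{it}|\le5\delta_t,\qquad\mathbb E\phi_i(Y_s)-\mathbb E\phi_i(Y_t)\le6\delta_t.\tag{8}$$

Since $\delta_{s-q}\le7\varepsilon$, some $t\in(s-q,s]$ satisfies

$$\frac1N\sum_i\big(\mathbb E\phi_i(Y_t)-\mathbb E\phi_i(Y_{t-1})\big)\le\frac{42\varepsilon}q\le\frac{42}{s^2}.\tag{9}$$

Fix this $t$. We compute the matrix $\Phi_{ij}=\mathbb E[\phi_i(Y_t)\mid J_t=j]$ in two ways.

*Step 2: comparison with $H$.* The quantity $\mathbb E[\|c_t\|^2\mid J_t=j]$ does not depend on $j$. Hence, for some numbers $a_i$,

$$\Phi_{ij}=a_i-\frac{H_{ij}}{s\sqrt N}+U_{ij},\qquad U_{ij}=\mathbb E[E_{it}\mid J_t=j]-\mathbb EE_{it}.\tag{10}$$

By symmetry, $U_{iJ_1},\dots,U_{iJ_t}$ are the projections of $E_{it}$ onto the spaces of centered functions of $J_1,\dots,J_t$, respectively. These spaces are orthogonal. Bessel's inequality and Eq. (8) give $\frac tN\sum_jU_{ij}^2\le(35\varepsilon)^2$. As $t\ge s/2$, the mean absolute entry of $U$ is at most $50\varepsilon/\sqrt s$.

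*Step 3: comparison with a matrix of low rank.* Let $X=Y_{t-1}$, and let $\Delta_j$ be the value of $Y_t-X$ when $J_t=j$. These are functions of $J_1,\dots,J_{t-1}$, and $\sum_j\Delta_j=0$. Put $g_i=\nabla\phi_i(X)-\nabla\phi_i(Y_0)$. Then

$$\Phi_{ij}=\mathbb E\phi_i(X)+\langle\nabla\phi_i(Y_0),\mathbb E\Delta_j\rangle+Z_{ij}+D_{ij},\tag{11}$$

where

$$Z_{ij}=\mathbb E\langle g_i,\Delta_j\rangle,\qquad D_{ij}=\mathbb E\big[\phi_i(X+\Delta_j)-\phi_i(X)-\langle\nabla\phi_i(X),\Delta_j\rangle\big]\ge0.$$

The second term of Eq. (11) has rank at most $d$. By Eq. (9), the mean entry of $D$ is at most $42/s^2$. Eq. (1) therefore gives

$$\frac1N\sum_j\mathbb E\|\Delta_j\|^2\le\frac{84}{\mu s^2}.$$

We also have $\mathbb EX=Y_0$, $\mathbb E\phi_i(X)\le\mathbb E\phi_i(Y_s)$ and $\delta_0\le1/s$. So Eq. (1) and Eq. (8) give

$$\mathbb E\|g_i\|^2\le2\kappa\mu\big(\mathbb E\phi_i(X)-\phi_i(Y_0)\big)\le12\kappa\mu/s\le12\alpha\mu.$$

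The entries of $Z$ are inner products in a Hilbert space. Its nuclear norm thus satisfies

$$\|Z\|_*\le\Big(\sum_i\mathbb E\|g_i\|^2\sum_j\mathbb E\|\Delta_j\|^2\Big)^{1/2}\le32N\sqrt\alpha/s.$$

Remove the $\lfloor\rho N/2\rfloor$ largest singular values of $Z$. The remainder has Frobenius norm at most $\|Z\|_*/\sqrt{\rho N/2}$. Its mean absolute entry is therefore $O(\sqrt\alpha/(s\sqrt N))$.

*Step 4: conclusion.* Equate Eq. (10) and Eq. (11), and multiply by $s\sqrt N$. We obtain a matrix of rank at most $1+d+\rho N/2$ whose mean absolute distance from $H$ is at most

$$50\varepsilon\sqrt{sN}+42\sqrt N/s+O(\sqrt\alpha)=O(\sqrt\alpha).$$

For small $\alpha$ this is less than $1/4$. Lemma 5.3 forces $d>\rho N/2-1$. □

## 6 Conclusion

The dependence on $\varepsilon^{-2}$ in randomly projected MSSC formulations comes from the choice of squared Euclidean costs. Within the same convex MINLP structure, other costs reduce it to $\varepsilon^{-4/3}$ up to logarithmic factors, under arbitrary side constraints on the assignment. For additive error and condition number at most $\varepsilon^{-2/3}$, Thm. 3.3 and Thm. 5.4 show that this exponent is exact.

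Two questions remain open. Thm. 5.4 does not cover polyhedral costs such as those of Thm. 4.2, so for unrestricted convex costs we only know that the exponent lies between $1$ and $4/3$. We also do not know whether the exponent $4/3$ can be attained by formulations constructed in polynomial time.
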